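# Coverage of Bootstrap Confidence Intervals for Heavy-Tailed Distributions

Claude

*Autonomous unpublished manuscript*

The bootstrap distribution of a mean is inconsistent outside the domain of attraction of the normal law, but this does not by itself invalidate the confidence intervals built from it. We study their coverage for independent sampling from an arbitrary nondegenerate distribution. For percentile and basic intervals with nominal error $u$ in each tail, the upper limit in $n$ of the true error in either tail is $u^{\gamma+o(1)}$ as $u\to0$, and we give a formula for $\gamma$. For every $u$ below an absolute constant, the upper limit of the total error of the percentile interval is at least $2u^{1-c\rho}$, where $\rho$ is the ratio in Lévy's criterion. Hence, at any one such level, this interval asymptotically has at least nominal coverage if and only if the distribution is attracted to the normal law and the target is its mean. The same condition is necessary and sufficient for the basic interval to be asymptotically exact in both tails at all high levels, and for the BC$_a$ interval to be asymptotically valid at all levels. For triangular arrays with no atom at the target, validity of the percentile interval at all high levels is equivalent to asymptotic normality of the mean about the target.

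*Key words and phrases.* Bootstrap, confidence interval, coverage, domain of attraction, heavy tail, large deviations, quasi-analytic function.

**1. Introduction.** Athreya [1] and Knight [16] showed that the bootstrap distribution of a mean has a random limit when the population is attracted to a nonnormal stable law. Hall [12] identified the cases in which it has a nonrandom limit, and concluded that it is consistent precisely in the domain of attraction of the normal law. See also [4, 9], and Mammen [17] for triangular arrays.

The bootstrap distribution is mainly used to construct confidence intervals, and these theorems do not say whether the intervals cover. An inconsistent resampling distribution can give exact intervals. Those obtained from Hartigan's [13] random subsamples are exact for every continuous symmetric population, however heavy its tails. The wild bootstrap behaves similarly [3], and Cavaliere and Georgiev [2] give a general theory of valid inference from random bootstrap limits.

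For the normal-theory interval, exact coverage in both tails was characterized by Giné, Götze and Mason [8]. For bootstrap intervals, precise information comes from Edgeworth expansions [11, 19], which require several moments. We treat the percentile, basic and BC$_a$ intervals with no assumption on the tails. We know of no earlier necessary and sufficient conditions for their coverage. Our conclusions are as follows, where $u$ is the nominal error in each tail.

1. For every nondegenerate population, the upper limit in $n$ of each one-sided error of the percentile and basic intervals is $u^{\gamma+o(1)}$ as $u\to0$. The exponent $\gamma\in[0,\infty]$ is given by a formula of Cramér–Lundberg type. [Theorem 2.1.]
2. Fix any one $u$ below an absolute constant. The percentile interval asymptotically has at least its nominal coverage if and only if the population is attracted to the normal law and the target is the mean. Outside that domain of attraction its error is too large, along a subsequence, by a power of $1/u$. [Theorem 2.2.]
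3. For triangular arrays with no atom at the target, validity of the percentile interval for all small $u$ is equivalent to the central limit theorem. [Theorem 2.3.]
4. The basic interval can be conservative under heavy tails. But it is asymptotically exact in both tails for all small $u$ only under the condition in item 2. That condition is also necessary for the BC$_a$ interval to be valid for all $u$. [Theorem 2.4 and Corollary 2.1.]
5. The direction of the error is governed by a function $\psi$ attached to the unit Poisson law, which counts the appearances of an extreme value in a resample. This function is positive for the percentile method and negative for the basic method. Its analogue for Hartigan's method is zero. [Remark 2.1.]

We use exponential tilting twice, once for the resample and once for the sample. The first is familiar from saddlepoint approximations [5]. The second, applied to a function which is bounded above and so requires no moments, follows the theory of self-normalized large deviations [15, 20]. Studentized resampling produces a different bootstrap distribution, whose limits are described in [18], and is not considered here.

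Let $X,X_1,X_2,\dots$ be independent with nondegenerate distribution $F$, and let $\theta$ be a real number, the target. No moments are assumed. Write $\bar X$ for the mean of $X_1,\dots,X_n$, $\bar X^*$ for the mean of $n$ values drawn from these with replacement, and $P^*$ for probability given the sample. Put $q_u=\inf\{x:P^*(\bar X^*\le x)\ge u\}$. For $0<u<1/2$, the *percentile* and *basic* intervals are respectively
$$[q_u,\ q_{1-u}]\qquad\text{and}\qquad[2\bar X-q_{1-u},\ 2\bar X-q_u].$$
Let $\pi_n^+(u)$ and $\pi_n^-(u)$ be the probabilities that the interval lies wholly to the right and wholly to the left of $\theta$, and put $\pi_n=\pi_n^++\pi_n^-$. We call the interval *valid at $u$* if $\limsup_n\pi_n(u)\le2u$, and *exact at $u$* if $\pi_n^+(u)\to u$ and $\pi_n^-(u)\to u$. The standard normal distribution function is $\Phi$, and $\bar\Phi=1-\Phi$.

**2. Results.** Define
$$g(y)=1-e^{-y}\quad\text{(percentile)},\qquad g(y)=1+2y-e^{y}\quad\text{(basic)}.$$
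Both functions are concave and bounded above by $1$, and equal $y-y^2/2+O(y^3)$ near $0$. Put
$$s(\lambda)=\sup\big\{s\ge0:\ E\exp[s\,g\{\lambda(X-\theta)\}]\le1\big\},\qquad \gamma^\pm=\liminf_{\lambda\downarrow0}s(\pm\lambda).$$

THEOREM 2.1. *For every nondegenerate $F$, every $\theta$, and both the percentile and the basic interval,*
$$\lim_{u\downarrow0}\ \frac{\log\limsup_{n\to\infty}\pi_n^\pm(u)}{\log u}=\gamma^\pm ,$$
*with the convention $\log0=-\infty$.*

COROLLARY 2.1. *Let $F$ be attracted to a stable law of index $1<\alpha<2$, with $P(X>x)/P(|X|>x)\to p$, and let $\theta=EX$. Then $\gamma^+$ is the unique positive zero of*
$$J(s)=\int_0^\infty\big[p\{e^{sg(y)}-1-sy\}+(1-p)\{e^{sg(-y)}-1+sy\}\big]\,y^{-1-\alpha}\,dy,$$
*and $\gamma^-$ is obtained on replacing $p$ by $1-p$. If $p=1/2$, then $\gamma^\pm<1$ for the percentile interval and $\gamma^\pm>1$ for the basic interval. If $p\ne1/2$ is fixed, then $\min(\gamma^+,\gamma^-)\to0$ as $\alpha\downarrow1$ for both.*

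REMARK 2.1. Exactness for all small $u$ requires $\gamma^\pm=1$. This directs attention to
$$w(y)=e^{g(y)},\qquad \psi(y)=w(y)+w(-y)-2 .$$
If $N$ is Poisson with mean $1$, then $1/w(y)$ equals $Ee^{-yN}$ for the percentile method and $Ee^{y(N-2)}$ for the basic method. Lemma 3.3 shows that, away from $0$, $\psi$ is positive in the first case and negative in the second. Hartigan's method replaces $N$ by a variable uniform on $\{0,2\}$. Then $w(y)=2/(1+e^{-2y})$ and $\psi\equiv0$.

To state our characterizations, define
$$\rho=\limsup_{x\to\infty}\frac{x^2P(|X|>x)}{E\min(X^2,x^2)}\in[0,1].$$
This number is unchanged by translation of $X$. By Lévy's criterion [7], $\rho=0$ if and only if $F$ is attracted to the normal law. The relevant condition is
$$F\text{ is in the domain of attraction of the normal law, and }\theta=EX. \tag{2.1}$$

THEOREM 2.2. *There are absolute constants $u_0,c,C>0$ such that, for every nondegenerate $F$ and every $\theta$, the percentile interval satisfies*
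$$\limsup_{n\to\infty}\pi_n(u)\ge2u^{1-c\rho},\qquad 0<u\le u_0. \tag{2.2}$$
*For any single $u\le u_0$, it is valid at $u$ if and only if* (2.1) *holds. If $E|X|<\infty$ and $\theta=EX$, then*
$$c\rho\le1-\min(\gamma^+,\gamma^-)\le C\rho. \tag{2.3}$$

REMARK 2.2. We have not computed $u_0$, and we do not claim that the theorem covers $u=0.025$. By (2.3), the dependence on $\rho$ in (2.2) has the right order for every population with finite mean $\theta$.

The next result allows the population to change with $n$. Where Mammen [17] assumes consistency of the bootstrap, it assumes only an inequality for coverage.

THEOREM 2.3. *Let $F=F_n$ and $\theta=\theta_n$ depend on $n$, and suppose that $F_n$ has no atom at $\theta_n$. The following are equivalent.*

(a) *The percentile interval is valid at all sufficiently small $u$.*

(b) *The percentile interval is exact at every $u\in(0,1/2)$.*

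(c) *For some constants $b_n>0$, $(\bar X-\theta_n)/b_n$ converges in distribution to the standard normal law.*

REMARK 2.3. The condition on atoms cannot be dropped. Let $X=\pm1$ with probability $1/(2n)$ each and $X=0$ otherwise, and take $\theta=0$. If the sample has $N$ nonzero values, the interval can miss $0$ only when $(1-N/n)^n\le u$. As $N$ is asymptotically Poisson, $\limsup_n\pi_n(u)=o(u)$. Thus (a) holds and (c) fails.

REMARK 2.4. The results on percentile intervals extend to the root $\hat\theta$ of an equation $\sum\varphi(X_i,t)=0$, when the root exists and $\varphi$ is strictly decreasing in $t$. Indeed, $\hat\theta^*-\theta$ has the sign of $\sum\varphi(X_i^*,\theta)$. So it suffices to apply the theorems to $\varphi(X,\theta)$, with target $0$. Ratios of means with positive denominators are an example.

Efron's [6] BC$_a$ method adjusts the percentile levels by means of
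$$z_0=\Phi^{-1}\{P^*(\bar X^*\le\bar X)\},\qquad \hat a=\tfrac16\sum(X_i-\bar X)^3\Big/\Big\{\sum(X_i-\bar X)^2\Big\}^{3/2}.$$
With $D=\Phi^{-1}\{P^*(\bar X^*\le\theta)\}-z_0$, its $p$-value is
$$W=\Phi\{D/(1+\hat aD)-z_0\}.$$
When $1+\hat aD\le0$, the target lies beyond the BC$_a$ endpoints of every level. We then put $W=0$ if $D<0$ and $W=1$ if $D>0$. Infinite $D$ is handled by continuity, and constant samples, whose probability tends to $0$, are ignored. For this method $\pi_n^+(u)=P(W<u)$ and $\pi_n^-(u)=P(W>1-u)$.

THEOREM 2.4. *For fixed nondegenerate $F$ and fixed $\theta$, each of the following is equivalent to* (2.1).

(i) *The basic interval is exact at all sufficiently small $u$.*

(ii) *The BC$_a$ interval is valid at every $u\in(0,1/2)$.*

REMARK 2.5. In (i), "exact" cannot be replaced by "valid," by the case $p=1/2$ of Corollary 2.1.

**3. Proofs.** Suppose first that $\rho=0$, and put $\hat\sigma^2=n^{-1}\sum(X_i-\bar X)^2$. By [12, Theorem 2.1 and (3.14)], the bootstrap law of $n^{1/2}(\bar X^*-\bar X)/\hat\sigma$ tends to $\Phi$ in probability, and $z_0,\hat a\to_p0$. The statistic $n^{1/2}(\bar X-\theta)/\hat\sigma$ is asymptotically standard normal if $\theta=EX$ [8], and diverges otherwise. So all three intervals are exact at every $u$ under (2.1), while $\pi_n(u)\to1$ if $\rho=0$ and $\theta\ne EX$.

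From now on take $\theta=0$. The letters $c,C$ denote positive constants that may change from line to line. Let $U=P^*(\bar X^*\le0)$ for the percentile method and $U=P^*(\bar X^*\ge2\bar X)$ for the basic method, and put $L(\lambda)=\sum_{i\le n}g(\lambda X_i)$. Then
$$P(U<u)\le\pi_n^+(u)\le P(U\le u),\qquad U\le e^{-L(\lambda)}\quad(\lambda>0). \tag{3.1}$$
The last bound is Markov's inequality together with $(n^{-1}\sum e^{y_i})^n\le\exp\sum(e^{y_i}-1)$. The same relations hold for $\pi_n^-$ when $X$ is replaced by $-X$.

Define
$$G_r(\lambda)=E\min(1,|\lambda X|^r),\quad G=G_2,\quad Q(\lambda)=P(|\lambda X|>1),\quad b(\lambda)=E(\lambda X;\,|\lambda X|\le1).$$
The function $G$ is continuous, $G(0)=0$, and $\rho=\limsup_{\lambda\to0}Q/G$. Also,
$$G(\lambda)\le G(r\lambda)\le r^2G(\lambda)\quad(r\ge1),\qquad \limsup_{\lambda\to0}G_3/G\le3\rho. \tag{3.2}$$
The last assertion follows from $G_3(\lambda)=\int_1^\infty3r^{-4}Q(r\lambda)\,dr$ and $\lambda^3=o(G)$.

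For $s>0$ let $m(s,\lambda)=Ee^{sg(\lambda X)}$ and $k=\log m$. Primes on $k$ denote derivatives in $s$. Put $h(x)=1-e^x+xe^x\ge0$. For $s$ in a compact subset of $(0,\infty)$ and $G(\lambda)$ small,
$$\begin{gathered}m-1=sb+O(G),\qquad smk'=Eh\{sg(\lambda X)\}+m-1,\\ k''\le C\,Eh\{sg(\lambda X)\}\le CG,\qquad 0\le sk'-k\le CG,\end{gathered}\tag{3.3}$$
with constants not depending on $F$. Here we have used $x^2e^x\le Ch(x)$ for $x$ bounded above, and $(m-1)/m\le\log m$.

For every $M>0$ we have $G_1\le|\lambda|M+\{G\,P(|X|>M)\}^{1/2}$. If $EX^2=\infty$, as is the case when $\rho>0$, then $\lambda^2=o(G)$, and so
$$G_1^2=o(G),\qquad k=m-1+o(G)\qquad(\lambda\to0). \tag{3.4}$$

Let $\tilde P$ be the law under which the $X_i$ are independent with density $e^{sg(\lambda x)-k}$ relative to $F$. Under $\tilde P$, the sum $L(\lambda)$ has mean $nk'$ and variance $nk''$. Chebyshev's inequality gives
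$$P\{L(\lambda)\ge nk'-B\}\ge\tfrac12\exp\{-n(sk'-k)-sB\}\qquad\text{if }B\ge(2nk'')^{1/2}. \tag{3.5}$$

LEMMA 3.1. *Let $0<\gamma\le s$. Suppose that $k\ge0$ and $sk'-k\le\gamma k'$ at $(s,\lambda)$, along some sequence $\lambda\downarrow0$. Then for all $\ell\ge1$,*
$$\limsup_nP(U<e^{-\ell})\ge\exp(-\gamma\ell-C\ell^{1/2}).$$

PROOF. By (3.3), along the sequence we eventually have $k'>0$ and $k''\le Ck'$, and $k'\to0$. Take $n=\lceil(\ell+A\ell^{1/2})/k'\rceil$, which tends to infinity. If the constant $A$ is large enough, $B=A\ell^{1/2}/2$ is admissible in (3.5). Since $nk'-B>\ell$, the result follows from (3.1). □

LEMMA 3.2. *Suppose that $EX^2=\infty$ and that $\limsup_{\lambda\downarrow0}\{m(s_0,\lambda)-1\}/G(\lambda)\le0$ for some $s_0>0$. There are constants $A,C$ with the following property. For $0<\varepsilon<1/2$ and fixed $\ell\ge\ell_0(\varepsilon)$, define $\Lambda=\Lambda_n>0$ by $nG(\Lambda)=A\ell$. Then, as $n\to\infty$,*
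$$P(U\le e^{-\ell})\le e^{-2s_0\ell}+C\ell\sup_{0<\lambda\le\Lambda}\ \inf_{s_0/2\le s\le2s_0}e^{nk(s,\lambda)-s(1-\varepsilon)\ell}+o(1).$$

PROOF. Put $\ell'=(1-\varepsilon)\ell$ and
$$\mathcal E=\{L(\Lambda)\le-\ell\}\cap\Big\{\sup_{0\le\lambda\le\Lambda}L(\lambda)\le\ell'\Big\}.$$
We bound the probability that $\mathcal E$ fails, and then show that $P(\mathcal E,\,U\le e^{-\ell})\to0$.

For the two choices of $g$,
$$r(y):=2g(y)-g(2y)=(1-e^{\mp y})^2\ge\tfrac14\min(1,y^2).$$
The inequality between arithmetic and geometric means gives $e^{s_0g(2y)/4}\le\frac12\{e^{s_0g(y)}+e^{-s_0r(y)/2}\}$. Hence $m(s_0/4,\lambda)\le1-cG(\lambda)$ for small $\lambda>0$. For a suitable $A$, it follows that
$$P\{L(\Lambda)>-\ell\}\le e^{s_0\ell/4-cA\ell}\le e^{-2s_0\ell}.$$

For the supremum we count upcrossings, as in Rice's formula. Since $L(0)=0$, if the supremum exceeds $\ell'\ge1$ then
$$\int_0^\Lambda L'(\lambda)_+\,I\{L(\lambda)\ge\ell'-1\}\,d\lambda\ge1 .$$
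For each $s\in[s_0/2,2s_0]$, the integrand has expectation at most $Ce^{nk-s\ell'}\tilde E L'(\lambda)_+$. Split $L'(\lambda)=\sum X_ig'(\lambda X_i)$ according as $\Lambda|X_i|\le1$ or not. When $\Lambda|x|\le1$,
$$\Lambda x\,g'(\lambda x)e^{sg(\lambda x)}=\Lambda x+O(\Lambda^2x^2).$$
By hypothesis and (3.3), $b(\Lambda)\le CG(\Lambda)$. So $\Lambda$ times the first part has $\tilde P$-mean at most $C\ell$ and variance at most $C\ell$. Therefore, uniformly in $s$,
$$\tilde EL'(\lambda)_+\le C\ell/\Lambda+CnE\{|X|\,\omega(\lambda X);\ \Lambda|X|>1\},\qquad\omega=|g'|e^{s_0g/2}.$$
As $\omega$ is integrable on the line, the right side has integral over $(0,\Lambda)$ at most $C\ell+CnQ(\Lambda)\le C\ell$. This yields the second term in the lemma.

Finally, suppose that $\mathcal E$ occurs. Concavity gives $\Lambda L'(\Lambda)\le-\ell$, so $-\lambda L'(\lambda)=\varepsilon\ell/2$ for some $\lambda\in(0,\Lambda]$. Put $y_i=-\lambda X_i$ and $t=0$ in the percentile case, and $y_i=\lambda X_i$ and $t=2\sum y_i$ in the basic case. Then $U=P^*(\sum y_i^*\ge t)$, and
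$$\sum y_ie^{y_i}=t+\varepsilon\ell/2,\qquad\sum h(y_i)=L(\lambda)-\lambda L'(\lambda)\le(1-\varepsilon/2)\ell .$$
In particular, $y_i\le2+\log\ell$. Since $y^2e^y\le C(1+y_+)h(y)$, we obtain $\sum y_i^2e^{y_i}\le C\ell\log\ell$.

Let $\delta=n^{-1}\sum(e^{y_i}-1)$. Both $|n\delta|$ and $|\sum y_ie^{y_i}|$ are at most $C(\ell)\sum\min(1,\Lambda|X_i|)$, which is $o_p(n^{1/2})$ by (3.4). Now resample with probabilities proportional to $e^{y_i}$. The resampled sum has mean $\sum y_ie^{y_i}+o_p(1)$ and variance at most $C\ell\log\ell+o_p(1)$. For large $\ell$, it lies within $\varepsilon\ell/4$ of its mean with probability at least $1/2$, outside a set of samples of probability $o(1)$. Changing the measure back gives
$$U\ge\tfrac12(1+\delta)^n\exp\Big\{-\sum y_ie^{y_i}-\tfrac{\varepsilon\ell}4+o_p(1)\Big\}=\tfrac12\exp\Big\{-\sum h(y_i)-\tfrac{\varepsilon\ell}4+o_p(1)\Big\}.$$
This is at least $\frac12e^{-\ell+\varepsilon\ell/4+o_p(1)}$, as required. □

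PROOF OF THEOREM 2.1. It suffices to treat $\gamma^+$. If $EX^2<\infty$, then
$$m-1=s\lambda EX+\tfrac12s(s-1)\lambda^2EX^2+o(\lambda^2).$$
So $\gamma^+$ is $0$, $1$ or $\infty$ according as $EX$ is positive, zero or negative. In these cases $\pi_n^+(u)$ tends to $1$, $u$ or $0$ respectively.

Let $EX^2=\infty$. If $s>\gamma^+$, then $k(s,\lambda)>0$ along a sequence $\lambda\downarrow0$. Lemma 3.1, with $\gamma=s$, shows that the ratio in the theorem has upper limit at most $s$. If $0<s<\gamma^+$, then convexity in $s$ gives $k(s,\lambda)\le0$ for all small $\lambda>0$. Lemma 3.2 now yields
$$\limsup_n\pi_n^+(e^{-\ell})\le e^{-2s\ell}+C\ell e^{-s(1-\varepsilon)\ell},$$
so the ratio has lower limit at least $s$. □

LEMMA 3.3. *In the percentile case, $\psi(y)$ is strictly increasing in $|y|$, and $\psi(0)=0$. In the basic case, $\psi(y)<0$ for $y\ne0$, and $\psi(y)\to-2$ as $|y|\to\infty$.*

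PROOF. Let $y>0$. In the percentile case $w'>0$ and
$$w'(y)/w'(-y)=\exp(2\sinh y-2y)>1.$$
In the basic case,
$$w(y)+w(-y)=2e^{1-\cosh y}\cosh(2y-\sinh y).$$
If $\sinh y\le3y$, the last factor is at most $\cosh y<e^{\cosh y-1}$. Otherwise $y>1$, and that factor is at most $e^{\sinh y-2y}$, so the whole expression is at most $2e^{1-2y}$. □

PROOF OF COROLLARY 2.1. The function $e^{sg(y)}-1-sy$ is $O\{\min(|y|,y^2)\}$. Since $EX=0$, Karamata's theorem gives $\{m(s,\lambda)-1\}/Q(\lambda)\to\alpha J(s)$ as $\lambda\downarrow0$.

The ratio $J(s)/s$ is continuous and strictly increasing. By monotone convergence it is negative for small $s$, because $g(y)<y$ for $y\ne0$, and it tends to $\infty$ with $s$. Hence $s(\lambda)$ converges to the unique zero of $J$.

If $p=1/2$, then $J(1)=\frac12\int_0^\infty\psi(y)y^{-1-\alpha}dy$, whose sign is given by Lemma 3.3. If $p<1/2$, then $J(s)=s(1-2p)/(\alpha-1)+O(1)$ as $\alpha\downarrow1$, for each $s>0$, and so $\gamma^+\to0$. The case $p>1/2$ is symmetric. □

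To work at a single level we need an estimate that loses nothing in the normal case. In the next lemma and the two proofs following it, $g(y)=1-e^{-y}$.

LEMMA 3.4. *There are absolute constants $z_1,C$ with the following property. Let $z\ge z_1$ and $u=\bar\Phi(z)$. Along a sequence $n\to\infty$, let the sample consist of $n$ independent copies of $Y$, whose law may depend on $n$. Suppose that*
$$nE\min(1,Y^2)\to z^2,\qquad nE\min(1,|Y|^3)\to A,\qquad nE\{w(\pm Y)-1\}\to a_\pm,$$
*where $A\le z$ and $|a_\pm|\le z$. Then, along that sequence, the percentile interval with target $0$ satisfies*
$$\liminf\pi_n(u)\ge2u\,e^{(a_++a_-)/4}\,(1-CA/z).$$

PROOF. Put $f(x)=e^{-x}I(x\ge0)$. Its mean under the normal law with mean $\mu$ and variance $v$ is
$$R(\mu,v)=e^{-\mu+v/2}\,\bar\Phi\{(v-\mu)/v^{1/2}\}.$$
Differentiating the normal density gives $|\partial_\mu R|\le C/v$ and $|\partial_vR|\le Cv^{-3/2}$. Let $Z$ be a sum of independent variables, with mean $\mu$, variance $v$, and third absolute central moments summing to $\beta$. Since $f$ has total variation $2$, the Berry–Esseen theorem gives
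$$|Ef(Z)-R(\mu,v)|\le C\beta v^{-3/2}. \tag{3.6}$$

We first tilt the resample. Let $\chi(y)=\min(1,y^3)$ for $y\ge0$ and $\chi(y)=|y|^3e^{|y|}$ for $y<0$. Put
$$L=\sum g(Y_i),\qquad V=\sum Y_i^2e^{-Y_i},\qquad\Delta=\sum\chi(Y_i).$$
We have $|y|^3e^{-y}\le2\chi(y)$ and $|g(y)-ye^{-y}-y^2e^{-y}/2|\le\chi(y)$. If $E^\dagger$ refers to resampling with probabilities $e^{-Y_i}/(n-L)$, then
$$U=(1-L/n)^nE^\dagger f(Z),\qquad Z=-\sum Y_i^*.$$
Uniformly on sets where $|L|$, $V$ and $\Delta$ are bounded, $Z$ has mean $V/2-L+O(\Delta)+o(1)$, variance $V+o(1)$, and $\beta\le C\Delta$. If also $V\ge z^2/2$, then (3.6) gives
$$U\le\bar\Phi\{(L+V/2)/V^{1/2}\}+Ce^{-L}\Delta/z^2+o(1).$$
Suppose in addition that $L\ge z^2/2$. The first term is then at most $\bar\Phi\{(2L)^{1/2}\}\le ue^{z^2/2-L}$, because $e^{x^2/2}\bar\Phi(x)$ decreases. Since $e^{-z^2/2}\le Czu$, we obtain
$$U\le u\exp(z^2/2-L+C_1\Delta/z)+o(1), \tag{3.7}$$
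with $C_1$ absolute.

Next we tilt the sample. Take $z_1\ge C_1$, and put
$$\tilde g=g-C_1\chi/z,\qquad\tilde w=e^{\tilde g},\qquad\tilde L=\sum\tilde g(Y_i)=L-C_1\Delta/z.$$
Let $\tilde P$ now denote tilting by $\tilde w$. With $\nu_r(y)=\min(1,|y|^r)$, the following estimates hold with absolute constants:
$$\begin{gathered}w-\tilde w=O(\nu_3/z),\qquad 2h(\tilde g),\ \ \tilde g^2\tilde w,\ \ y^2e^{-y}\tilde w\ =\ \nu_2+O(\nu_3),\\ |\tilde g|^3\tilde w,\ \ y^4e^{-2y}\tilde w,\ \ \chi\tilde w\ =\ O(\nu_3).\end{gathered}$$
For $|y|\le1$ they follow from Taylor expansion. For $|y|>1$ they follow from $\tilde g\le g\le1$ and the doubly exponential decay of $w$ at $-\infty$.

Up to terms $o(1)$, we therefore have $n\log E\tilde w(Y)=a_++O(A/z)$. Under $\tilde P$, the sum $\tilde L$ has mean $z^2/2+a_++O(A)$, variance $z^2+O(A)$, and $\beta=O(A)$. The sum $V$ has mean $z^2+O(A)$ and variance $O(A)$, so $\tilde P(V<z^2/2)\le CA/z^4+o(1)$ if $z_1$ is large. Moreover, $L$, $V$ and $\Delta$ are tight under $\tilde P$.

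Fix $\eta>0$. By (3.7), $U<u$ on $\{\tilde L\ge z^2/2+\eta,\ V\ge z^2/2\}$, apart from a set of $\tilde P$-probability $o(1)$. Thus
$$P(U<u)\ge\{E\tilde w(Y)\}^ne^{-z^2/2-\eta}\big\{\tilde Ef(\tilde L-z^2/2-\eta)-CA/z^4-o(1)\big\}.$$
Apply (3.6) and the bounds on the derivatives of $R$, and let $\eta\to0$. Since $R(a_+,z^2)\ge c/z$,
$$\liminf\pi_n^+(u)\ge e^{a_+-z^2/2}R(a_+,z^2)(1-CA/z)=\bar\Phi(z-a_+/z)(1-CA/z).$$

The same holds for $\pi_n^-$, with $a_-$ in place of $a_+$. By Lemma 3.3, $\bar a=(a_++a_-)/2\ge0$. On $[0,\infty)$ the function $\bar\Phi$ is convex and $(\log\bar\Phi)'(x)\le-x$. Hence, for $z\ge2$,
$$\bar\Phi(z-a_+/z)+\bar\Phi(z-a_-/z)\ge2\bar\Phi(z-\bar a/z)\ge2ue^{\bar a/2}.\qquad\square$$

PROOF OF THEOREM 2.2. All constants in this proof are absolute. To prove (2.2) we may assume $\rho>0$. Choose a sequence $\lambda\downarrow0$ along which $Q/G\to\rho$, the ratio $G_3/G$ converges, and $k(1,\pm\lambda)/G\to\kappa_\pm\in[-\infty,\infty]$. By (3.4) and Lemma 3.3,
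$$k(1,\lambda)+k(1,-\lambda)=E\psi(\lambda X)+o(G)\ge\psi(1)Q+o(G). \tag{3.8}$$
We may suppose that $\kappa_+\ge\kappa_-$, and then $\kappa_+\ge\psi(1)\rho/2$. Write $u=\bar\Phi(z)=e^{-\ell}$, with $z$ large, so that $z^2/2\le\ell\le z^2$.

(i) *The case $\kappa_+\le z^{-3/2}$.* Apply Lemma 3.4 with $Y=\lambda X$ and $n=\lfloor z^2/G\rfloor$. Then $a_\pm=\kappa_\pm z^2$. By (3.2) and (3.8),
$$|a_\pm|\le z^{1/2},\qquad a_++a_-\ge\psi(1)\rho z^2,\qquad A\le3\rho z^2\le Cz^{1/2}.$$
For $z$ above an absolute constant, it follows that
$$\limsup_n\pi_n(u)\ge2u\exp\{\psi(1)\rho z^2/4-C\rho z\}\ge2u^{1-\psi(1)\rho/8}.$$

(ii) *The case $\kappa_+>z^{-3/2}$.* Put $\kappa=\min(\kappa_+,1)/2$, so that $\kappa\ge c\rho$ and $\kappa\ge z^{-3/2}/2$. Take $s=1$. Far along the sequence, $k\ge\kappa G$. By (3.2) and (3.3),
$$0<k\le k'\le Ck/\kappa,\qquad k''\le Ck/\kappa,\qquad G_3\le Ck .$$
The third absolute central moment of $g(\lambda X)$ under $\tilde P$ is therefore at most $C_2k$. Put $B_n=4(C_2nk)^{1/3}$, and let $n$ be the least positive integer with $nk'-B_n>\ell$. Since $k'\to0$, we have $n\to\infty$ and eventually $nk'-B_n\le\ell+1$. The number $x=nk$ satisfies
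$$x\ge c\kappa\ell\ge cz^{1/2},\qquad v:=nk''\le Cx/\kappa\le Cx^4 .$$
Use Chebyshev's inequality if $v\le B_n^2/2$, and the Berry–Esseen theorem otherwise. In either case,
$$\tilde P\{|L(\lambda)-nk'|\le B_n\}\ge c\min(1,B_nv^{-1/2})\ge cx^{-2}.$$
Changing the measure back, we find for $z$ above an absolute constant that
$$\pi_n^+(u)\ge P\{L(\lambda)>\ell\}\ge cx^{-2}e^{x-\ell-1-2B_n}\ge2e^{-\ell+x/2}\ge2u^{1-c\rho}.$$

This proves (2.2). The characterization follows from it and the first paragraph of this section. The first inequality in (2.3) follows from (2.2) and Theorem 2.1.

For the second inequality we may assume that $\rho$ is small, since $\gamma^\pm\ge0$. Take $\rho<\rho'<1/4$. The function $G$ is locally Lipschitz on $(0,\infty)$, and $\lambda G'=2(G-Q)\ge3G/2$ for almost all small $\lambda>0$. Hence $G(\lambda/r)\le r^{-3/2}G(\lambda)$ for $r\ge1$, and
$$E(|\lambda X|;\,|\lambda X|>1)=Q(\lambda)+\int_1^\infty Q(\lambda/r)\,dr\le3\rho'G(\lambda).$$
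For $1/2\le s\le1$,
$$e^{sg(y)}-1-sy\le-\tfrac14(1-s)\min(1,y^2)+C\min(|y|,|y|^3).$$
Since $EX=0$, these bounds and (3.2) give $m(s,\pm\lambda)-1\le\{C\rho'-(1-s)/4\}G$ for small $\lambda$. Thus $\gamma^\pm\ge1-4C\rho'$ when $\rho'$ is small. Now let $\rho'\downarrow\rho$. □

PROOF OF THEOREM 2.3. Take $\theta_n=0$. Suppose that, for a positive multiple $Y$ of $X$ and every $\varepsilon>0$,
$$nP(|Y|>\varepsilon)\to0,\qquad nE(Y^2;\,|Y|\le1)\to1,\qquad nE(Y;\,|Y|\le1)\to\mu . \tag{3.9}$$
Then $\sum Y_i$ is asymptotically $N(\mu,1)$, while $\max|Y_i|\to_p0$ and $\sum Y_i^2\to_p1$. Lindeberg's theorem applies to the resample and gives, for $u=\bar\Phi(z)$,
$$\pi_n^\pm(u)\to\bar\Phi(z\mp\mu). \tag{3.10}$$
By the normal convergence criterion for identically distributed arrays [7], (c) implies (3.9) with $\mu=0$. So (c) implies (b), which clearly implies (a).

Assume (a). By (3.1), there is a constant $C$ such that, for every real sequence $\lambda_n$ and every real $\ell$,
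$$\limsup_nP\{L(\lambda_n)>\ell\}\le Ce^{-\ell}. \tag{3.11}$$
As $F_n$ has no atom at $0$, for $1\le K<n$ there is a unique $\lambda=\lambda_n(K)>0$ with $nG(\lambda)=K$. Fix $K$ and put $Y=\lambda X$.

First, $nb(\lambda)$ is bounded. Suppose, say, that it tends to $+\infty$ along a subsequence. With probability at least $e^{-K}/2$, all $|Y_i|\le1$. Given this event, $L(\lambda)\ge\sum Y_i-\sum Y_i^2\to_p\infty$, contrary to (3.11).

By (3.3), the numbers $a_{n\pm}=nE\{w(\pm Y)-1\}$ are therefore bounded. At $(1,\pm\lambda)$ we have $nk=a_{n\pm}+o(1)$, $nk'=O(1)$ and $nk''\le CK$. Writing $L=L(\pm\lambda)$, Chebyshev's inequality under $\tilde P$ gives
$$\tfrac12e^{nk}\le E\big(e^{L};\,|L-nk'|\le CK^{1/2}\big)\le\sum_je^{j+1}P(L>j).$$
The sum is over at most $CK^{1/2}$ integers, which lie in a range bounded as $n\to\infty$. So (3.11) gives $\limsup a_{n\pm}\le C\log K$ for $K\ge2$. But
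$$a_{n+}+a_{n-}=nE\psi(Y)\ge\psi(1)\,nQ(\lambda).$$
Hence $|a_{n\pm}|$ and $nQ\{\lambda_n(K)\}$ have upper limits at most $C\log K$. By (3.2), $K\lambda\le\lambda_n(K^3)$, and so
$$\limsup nG_3(\lambda)\le\limsup\{nQ(K\lambda)+nG(\lambda)/K\}\le C\log K .$$

For large $K$, apply Lemma 3.4 along subsequences, with $z=K^{1/2}$. Together with (a), it gives
$$\limsup_nnE\psi\{\lambda_n(K)X\}\le CK^{-1/2}\log K .$$
The left side is nondecreasing in $K$, by Lemma 3.3, so it vanishes for every $K$. Thus $Y=\lambda_n(1)X$ satisfies the first two conditions in (3.9). If $\mu$ is a limit point of $nb\{\lambda_n(1)\}$, then (a) and (3.10) give $\bar\Phi(z-\mu)+\bar\Phi(z+\mu)\le2\bar\Phi(z)$ for large $z$. This forces $\mu=0$, and (c) follows. □

PROOF OF THEOREM 2.4. It remains to show that neither (i) nor (ii) can hold when $\rho>0$. Assume $\rho>0$.

(i) *Basic interval.* Suppose that the interval is exact at all small $u$. Put
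$$a(\lambda)=Ew(\lambda X)-1,\qquad M(\lambda)=Eh\{g(\lambda X)\}.$$
We shall prove that
$$a(\lambda)=o\{G(\lambda)\}\qquad(\lambda\downarrow0). \tag{3.12}$$
The same argument applies to $-X$. Then $E\psi(\lambda X)=o(G)$, and Lemma 3.3 gives $Q=o(G)$, a contradiction.

If $a\ge cG$ along a sequence, then (3.3) and (3.4) show that Lemma 3.1 applies with $s=1$ and some $\gamma<1$. This contradicts exactness. The argument works for either sign of $\lambda$, and $a(\pm\lambda)=\pm b(\lambda)+O(G)$. Hence
$$\limsup_{\lambda\to0}a/G\le0,\qquad a=O(G). \tag{3.13}$$

Now apply Lemma 3.2 with $s_0=1$. Given $\varepsilon$, fix $\ell$ so large that the lemma applies, $\pi_n^+(e^{-\ell})\to e^{-\ell}$, and $e^{-\ell}-e^{-2\ell}>C\ell e^{-(1+\varepsilon)\ell}$. For every large $n$ there must then be a $\lambda>0$ with
$$nG(\lambda)\le A\ell,\qquad nk(s,\lambda)\ge(s-1-3\varepsilon)\ell\quad(1/2\le s\le2).$$
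Take $n=\lceil\ell/\tau\rceil$, and let $\varepsilon\to0$ slowly as $\tau\downarrow0$. We obtain, for every small $\tau$, a number $\lambda_\tau>0$ with $G(\lambda_\tau)\le A\tau$ and $k(s,\lambda_\tau)\ge\{s-1-o(1)\}\tau$, uniformly for $1/2\le s\le2$.

By (3.13), $k(1,\lambda_\tau)=o(\tau)$. Since $k''\le C\tau$, Taylor expansion on both sides of $s=1$ gives $k'(1,\lambda_\tau)\sim\tau$. By (3.3) and (3.4),
$$a(\lambda_\tau)=o(\tau),\qquad M(\lambda_\tau)\sim\tau,\qquad c\tau\le G(\lambda_\tau)\le A\tau. \tag{3.14}$$
Thus $a$ has many approximate zeros. Two further facts will allow us to pass from these to (3.12).

The first is that, for some $T>1$ and $0<c_1<1$, and all small $\lambda>0$,
$$a(\lambda)\ge-G(\lambda)/10\quad\text{implies}\quad G(\lambda/T)\le(1-c_1)G(\lambda). \tag{3.15}$$
Indeed, $\zeta(y)=2w(y)-w(2y)-1$ is bounded, is $O(y^2)$ at $0$, and tends to $-1$ at $\pm\infty$. For large $T$ and $C$, therefore,
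$$\zeta(y)+\tfrac12\min(1,y^2)\le C\{\min(1,y^2)-\min(1,y^2/T^2)\}.$$
Under the premise of (3.15), $E\zeta(\lambda X)=2a(\lambda)-a(2\lambda)\ge-G(\lambda)/4$, by (3.13). Taking expectations in the last display proves (3.15).

The second fact is that
$$\lambda^q|a^{(q)}(\lambda)|\le(Cq\log q)^q\,G(\lambda),\qquad q\ge2,\ \lambda>0. \tag{3.16}$$
It suffices to bound $\max(1,|y|^q)|w^{(q)}(y)|$ by $(Cq\log q)^q$. For $y\le-2$, use Cauchy's estimate on the disc of radius $|y|/2$ about $y$, where $|w|\le e^2$. For $y\ge-2$, use the disc of radius $1$, where
$$|w|\le\exp(3+2y-e^y/6)\le C\exp(-e^y/7).$$
For $y\ge0$, the inequality $y\le\log(7q)+e^y/(7q)$ gives $y^q\le\{\log(7q)\}^q\exp(e^y/7)$. This proves (3.16).

Let $\xi_j\downarrow0$ be arbitrary, and put $\tau_j=G(\xi_j)$. Consider the numbers $\lambda_{r\tau_j}$, for rational $r\in[1,2]$. By (3.14) and (3.15), a subset of them whose successive ratios exceed $T$ has size bounded independently of $j$, for large $j$. Each of the numbers is within a factor $T$ of some member of a maximal such subset. By a diagonal argument, along a subsequence there are $\mu_j\to0$ and infinitely many $r$ such that
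$$c\tau_j\le G(\mu_j)\le C\tau_j,\qquad\lambda_{r\tau_j}/\mu_j\to t_r\in[T^{-1},T].$$

Consider $a(t\mu_j)/\tau_j$, $M(t\mu_j)/\tau_j$ and $G(t\mu_j)/\tau_j$ as functions of $t>0$. They are locally uniformly bounded and equicontinuous, by (3.2), (3.13), (3.16) and the bounds $M\le CG$, $\lambda|M'|\le CG$ and $\lambda G'\le2G$. Along a further subsequence they converge locally uniformly to limits $a_\infty$, $M_\infty$ and $G_\infty>0$. The first converges with all its derivatives.

By (3.14), $a_\infty(t_r)=0$ and $M_\infty(t_r)=r$. The $t_r$ are therefore distinct, and $a_\infty$ vanishes with all its derivatives at an accumulation point of them. On each compact subinterval of $(0,\infty)$ we have $|a_\infty^{(q)}|\le(Cq\log q)^q$ for $q\ge2$. Since $\sum1/(q\log q)=\infty$, the Denjoy–Carleman theorem [14, Theorem 1.3.8] says that a function with these bounds and a zero of infinite order is identically zero. Hence $a_\infty\equiv0$.

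Now (3.15) gives $G_\infty(t/T)\le(1-c_1)G_\infty(t)$ for all $t$, so $G_\infty$ increases from $0$ to $\infty$. Since $G(\xi_j)/\tau_j=1$, the ratios $\xi_j/\mu_j$ stay in a compact subset of $(0,\infty)$. Therefore $a(\xi_j)/\tau_j\to0$ along the subsequence. This proves (3.12).

(ii) *BC$_a$ interval.* Here $g(y)=1-e^{-y}$. Clearly $|\hat a|\le1/6$. The variable $Z=\bar X^*-\bar X$ satisfies $E^*Z=0$ and $E^*Z^4\le4(E^*Z^2)^2$. Hölder's inequality gives $E^*Z_\pm\ge(E^*Z^2)^{1/2}/4$, so each sign of $Z$ has probability at least $1/16$. Hence $|z_0|<1.6$.

Suppose that the interval is valid at every $u$. We claim that $|b|\le C_0G$ near $0$, which is Griffin's [10] condition for tightness of the Student statistic. Otherwise we can choose $\lambda\to0$, of constant sign, and $n\to\infty$ so that $nG\to0$ and $nb\to\infty$. Then $L(\lambda)\to_p\infty$, and $|D|\to_p\infty$ by (3.1). Hence $P\{|\Phi^{-1}(W)|>4\}\to1$, contradicting validity at $u=\Phi(-4)$.

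We shall show that $W\in\{0,1\}$ with probability bounded away from $0$ along a subsequence. This contradicts validity for small $u$. Put
$$f_s(y)=g(y)e^{sg(y)}-yI(|y|\le1).$$
This function is nondecreasing in $s$, and $f_1(y)\ge-C_1\min(1,y^2)$. Near $0$, $f_s(y)=(s-\frac12)y^2+O(y^3)$. As $s\to\infty$, it tends to infinity uniformly on $[\delta,\infty)$, for each $\delta>0$. Let $C_2=C_0+C_1+2$ and $c_0=\min(\rho/3,1/C_2)$. We can fix $\delta\in(0,1)$ and $s\ge1$ such that
$$f_s(y)\ge(C_0+2)y^2\quad(|y|\le\delta),\qquad f_s(y)\ge C_2/c_0\quad(y\ge\delta).$$

Call a small $\lambda\ne0$ *heavy* if $P(\lambda X>\delta)\ge c_0G(\lambda)$, and *good* if $E\{g(\lambda X)e^{sg(\lambda X)}\}\ge G(\lambda)$. The last expectation equals $b(\lambda)+Ef_s(\lambda X)$. So $\lambda$ is good if $\lambda$ is heavy, and also if $-\lambda$ is not heavy.

By the definition of $\rho$, there are heavy numbers $\lambda_1\to0$. Given $\tau\in(0,1)$, choose $\lambda_2$ and $\lambda_3$ of the same sign as $\lambda_1$, with
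$$G(\lambda_1)=\tau G(\lambda_2)=\tau^2G(\lambda_3).$$
If neither $\lambda_2$ nor $\lambda_3$ is good, then $-\lambda_2$ and $-\lambda_3$ are heavy, and so $-\lambda_3$ is good. In every case we obtain a heavy $\lambda$ and a good $\lambda'$ of the same sign, both tending to $0$, with
$$\tau^2\le G(\lambda)/G(\lambda')\le\tau .$$
Suppose that they are positive along a subsequence. The other case is symmetric and leads to $W=1$.

Take $n-1=\lceil K/G(\lambda')\rceil$. By (3.3) and (3.5), we can fix $K$ and $c_1>0$, independently of $\tau$, so that
$$P\Big\{\sum_{i<n}g(\lambda'X_i)\ge50\Big\}\ge c_1 .$$
By Markov's inequality, we can then fix $\tau$ so small that $\sum_{i<n}\min(1,\lambda^2X_i^2)\le\delta^2/100$ with probability at least $1-c_1/2$.

Consider the event that one of the $n$ observations satisfies $\lambda X_i>\delta$, while the others satisfy both of these conditions. The $n$ choices of $i$ give disjoint events, so its probability is at least
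$$nc_0G(\lambda)\,c_1/2\ge c_0c_1K\tau^2/2 .$$
On this event, the square of one positive observation is at least $100$ times the sum of the other squares. Hence $\hat a\ge1/7$ for large $n$. Also, by (3.1), $P^*(\bar X^*\le0)\le e^{-50}<\Phi(-9)$, so that $D<-7$. Thus $1+\hat aD<0$ and $W=0$. □
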